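\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Three Axioms Characterize the Four Classic Feedback Centralities on Strongly Connected Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PageRank, Seeley index, Katz centrality and eigenvector centrality have each been characterized by a list of axioms selected for that purpose. We show that together they form the complete set of solutions of a single list. We consider strongly connected directed graphs with real edge weights, in which node weights and centralities are normalized to sum to one. Two of our axioms, Edge Swap and Node Redirect, come from the characterization of PageRank by W\k{a}s and Skibski. The third asks that multiplying the outgoing edges of a node by any factor can be offset by multiplying what the node receives by some factor that depends only on the first. We prove that the solutions are exactly PageRank with a fixed decay factor, Seeley index, eigenvector centrality, and Katz centrality with a fixed decay factor, replaced by eigenvector centrality on the graphs where its series diverges. No locality, continuity, symmetry or boundary condition is assumed.
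\end{abstract}

\section{Introduction}

Many methods of finding the key nodes of a network rest on one circular idea: a node is important if important nodes point to it. Four formalizations of this idea have become standard: Seeley index \citep{Seeley}, Katz centrality \citep{Katz}, eigenvector centrality \citep{Bonacich} and PageRank \citep{Page}. These \emph{feedback centralities} differ in two choices. A node either passes its importance along all its edges in \emph{parallel} or \emph{distributes} it among them, and it either has some importance of its own or has none.

Why these four? One could just as well divide by the square root of the out-degree, aggregate the predecessors non-linearly, or adapt the decay factor to the graph. Existing axiomatizations do not settle this question, because they begin with a measure and choose axioms to fit it. In particular, they assume the parallel or the distributed principle in some form.

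A hint can be found in the paper of \citet{WS23}, who characterized PageRank by six axioms and tested ten centrality measures against them. The measures in their comparison that satisfy both \emph{Edge Swap} and \emph{Node Redirect} are precisely the four above. That paper closes by asking for a common axiomatization of feedback centralities built on its axioms.

In this paper, we turn the hint into a theorem. We add one axiom, \emph{Rescaling}. It says that multiplying the outgoing edges of a node by $x$ can be offset by multiplying its incoming edges and its weight by some factor $y$ that depends only on $x$. The axiom does not say what $y$ is. Our main result is that the three axioms have exactly two one-parameter families of solutions. The first consists of PageRank and, at its end, Seeley index. The second consists of Katz centrality, continued by eigenvector centrality where its series diverges, and, at its end, eigenvector centrality itself. Thus the linear recursive equation, the use of one decay factor for all graphs, and the division into parallel and distributed centralities are all consequences of the axioms.

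As an illustration, consider a citation network in which one journal starts to give four times as many references. For a distributed centrality nothing has changed. For a parallel centrality, the influence of the journal on others is restored if it receives four times less. An analyst may find both answers extreme and look for a measure in which receiving two times less is enough. By our results, once Edge Swap and Node Redirect are accepted, the only such measure ignores citations altogether.

Our domain consists of strongly connected graphs, on which Seeley index and eigenvector centrality are unambiguously defined. Edges have real weights, and both node weights and centralities sum to one. We also show that, of all the solutions, only PageRank extends to a solution on all graphs without sinks.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:prelim} fixes the notation. Section~\ref{s:axioms} states the axioms and the main theorem, which is proved in Section~\ref{s:proof}. Section~\ref{s:comparison} shows how to tell the four centralities apart, and Section~\ref{s:conclusions} concludes.

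\section{Related work}\label{s:related}

\subsection{Axiomatizations of particular feedback centralities}

Seeley index and its variants were characterized by \citet{PHV}, \citet{AT} and \citet{SV}. Eigenvector centrality was characterized by \citet{Kitti} and, together with Katz centrality, by \citet{DZ} and \citet{WS18}. For PageRank, \citet{WS23} use Node Deletion, Edge Deletion, Edge Multiplication, Edge Swap, Node Redirect and Baseline. A version of Edge Swap appears already in \citet{WRS}. This approach was later adapted to edge centralities \citep{KWS} and to random walk decay centrality in delegation graphs \citep{Grossi}.

The proof of \citet{WS23} attaches sources and sinks to a graph and cuts its cycles. Neither step is available on strongly connected graphs, where three of their six axioms become vacuous. We borrow from that proof the idea of deriving Cauchy's functional equation from Node Redirect. The subdivisions that we use in place of sources and sinks are a weighted form of state splitting in symbolic dynamics \citep{Williams}.

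\subsection{A common axiom system}

The closest result is due to \citet{WS21}, who also work with real edge weights. They give four characterizations, each with five axioms. Three axioms are shared: Locality, Edge Deletion and Node Combination. The last one merges nodes with \emph{different} outgoing edges, averaging these edges in proportion to the centralities. One then chooses between Edge Multiplication and Edge Compensation, which selects a distributed or a parallel measure, and between Baseline and Cycle, which fixes the values on the simplest graphs.

We assume none of the three shared axioms and make neither choice. Edge Multiplication and Edge Compensation are two special cases of Rescaling, and we prove that no other case has a non-trivial solution. As in that paper, either case lets us reduce the problem to graphs with equal out-degrees. The theorems of \citet{WS21,WS23} concern unnormalized measures and include graphs that are not strongly connected, so they are not formally special cases of ours.

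\section{Preliminaries}\label{s:prelim}

A \emph{graph} on a finite non-empty set of nodes $V$ is a pair $G=(A,b)$. Here, $A\in\mathbb{R}_{\ge0}^{V\times V}$ is the matrix of edge weights, and $b\in\mathbb{R}_{\ge0}^V$ is the row vector of node weights, which sum to one. A pair $(u,v)$ is an \emph{edge} if $A(u,v)>0$, and then $u$ is a \emph{direct predecessor} of $v$. Loops are allowed. Except in Corollary~\ref{c:extension}, all graphs are \emph{strongly connected}: for all nodes $u,v$, equal or not, some path with at least one edge leads from $u$ to $v$.

The \emph{out-degree} of $u$ is $d_u=\sum_vA(u,v)$, and we write $P(u,v)=A(u,v)/d_u$. A graph is \emph{$d$-out-regular} if all out-degrees equal $d$. Two distinct nodes are \emph{out-twins} if their rows in $A$ are equal. The spectral radius of $A$ is denoted by $\lambda$. By the Perron--Frobenius theorem, $\lambda>0$ has a positive left eigenvector and a positive right eigenvector, and up to scaling these are the only non-negative eigenvectors. We denote the right one by $r$.

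A \emph{centrality measure} $F$ assigns to every graph a non-negative row vector $F(G)=(F_v)_{v\in V}$ whose entries sum to one. To \emph{normalize} a vector is to divide it by the sum of its entries.

The \emph{distributed family} consists of the measures $PR^a$ for $a\in[0,1]$, defined by
\begin{equation}\label{e:pr}
F=(1-a)\,b+a\,FP .
\end{equation}
This is PageRank for $a<1$ and Seeley index for $a=1$. The \emph{parallel family} consists of the measures $K^\alpha$ for $\alpha\in[0,\infty]$, defined by
\begin{equation}\label{e:katz}
F=c\,b+\min\{\alpha,1/\lambda\}\,FA\qquad\text{for some }c\ge0 .
\end{equation}
To interpret this equation, note that multiplying $F=cb+\alpha'FA$ by $r$ gives
\begin{equation}\label{e:perron}
(1-\alpha'\lambda)\,(F\cdot r)=c\,(b\cdot r).
\end{equation}
Hence, if $\alpha\lambda<1$, then $c>0$ and $K^\alpha$ is the normalized Katz centrality $\sum_{k\ge0}\alpha^k\,bA^k$. Otherwise $c=0$ and $K^\alpha$ is eigenvector centrality, the well-known limit of Katz centrality at the boundary of convergence \citep[see][]{Vigna}. In particular, $K^\infty$ is eigenvector centrality on every graph. Both families start at the trivial measure $PR^0=K^0=b$.

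\section{Axioms for feedback centralities}\label{s:axioms}

To \emph{rescale} a node $u$ by a pair $(x,y)$ of positive numbers means to multiply row $u$ of $A$ by $x$, multiply column $u$ of $A$ and the weight $b_u$ by $y$, and normalize $b$. A loop at $u$ is thus multiplied by $xy$. The pair is \emph{neutral} for $F$ if, for every graph and every node $u$, the new centralities are obtained from the old ones by multiplying $F_u$ by $y$ and normalizing. Our axioms are as follows.

\begin{itemize}
\item \textit{\textbf{Edge Swap} (equally central nodes with equal out-degrees may trade the ends of their edges): Let $u\ne w$ satisfy $F_u=F_w$ and $d_u=d_w$, and let $0<\tau\le\min\{A(u,u'),A(w,w')\}$. Move weight $\tau$ from $(u,u')$ to $(u,w')$ and from $(w,w')$ to $(w,u')$. If the resulting graph is strongly connected, then all centralities stay the same.}

\item \textit{\textbf{Node Redirect} (merging out-twins adds their centralities): Let $u,w$ be out-twins. Add the column and the weight of $u$ to those of $w$, and delete $u$. Then the centrality of $w$ becomes $F_u+F_w$ and all other centralities stay the same.}

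\item \textit{\textbf{Rescaling} (a change in how much a node gives can be offset by a change in how much it receives): For every $x>0$ there exists $y>0$ such that $(x,y)$ is neutral.}
\end{itemize}

The first two axioms are those of \citet{WS23}, with the weight of an edge in place of its number of copies. Rescaling with $y=1$ is \emph{Edge Multiplication}. Rescaling with $y=1/x$ is the normalized form of \emph{Edge Compensation} \citep{WS21}. We do not require $y$ to be unique, or to depend on $x$ continuously or monotonically.

\begin{theorem}\label{t:main}
A centrality measure on strongly connected graphs satisfies Edge Swap, Node Redirect and Rescaling if and only if it is $PR^a$ for some $a\in[0,1]$ or $K^\alpha$ for some $\alpha\in[0,\infty]$.
\end{theorem}

On the way, we show that the feedback form comes from the first two axioms alone.

\begin{theorem}\label{t:two}
Let $F$ be a centrality measure on strongly connected graphs that satisfies Edge Swap and Node Redirect.
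\begin{enumerate}
\item[(a)] For every $d>0$ there is $a(d)\in[0,1]$ such that $F=PR^{a(d)}$ on all $d$-out-regular graphs.
\item[(b)] For every graph there are non-negative functions $c$ and $\alpha$, which may depend on the graph, such that
\[ F_v=c(d_v)\,b_v+\sum_{z\in V}\alpha(d_z,d_v)\,F_z\,A(z,v)\qquad\text{for every }v\in V. \]
\end{enumerate}
\end{theorem}

The dependence on out-degrees in (b) cannot be removed. Both axioms survive if we multiply each $F_v$ by a fixed positive function of $d_v$ and normalize. It is the role of Rescaling to connect nodes of different out-degrees.

\section{Proof of the main theorem}\label{s:proof}

In Lemmas~\ref{l:rows}--\ref{l:families}, $F$ is a measure that satisfies Edge Swap and Node Redirect. We proceed in four steps.
\begin{itemize}
\item We cut nodes into out-twins and show that the centrality of a piece is linear in what the piece receives (Lemmas~\ref{l:rows}--\ref{l:gain}).
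\item We derive every out-regular graph from a single loop (Lemma~\ref{l:regular}). In an arbitrary graph, we show that the linear coefficients depend only on out-degrees (Lemmas~\ref{l:exchange} and~\ref{l:degrees}). This gives Theorem~\ref{t:two}.
\item We show that Rescaling forces $y=1$ or $y=1/x$, unless $F$ is trivial (Lemmas~\ref{l:rescale} and~\ref{l:dichotomy}).
\item We identify the solutions in both cases (Lemma~\ref{l:families}) and check that they satisfy the axioms (Lemma~\ref{l:converse}).
\end{itemize}

\subsection{Subdivisions}

The \emph{supply} of a node $v$ is the vector $\sigma_v=(b_v,A(\cdot,v))\in\mathbb{R}\times\mathbb{R}^V$ made of its weight and its column. A \emph{portion} of $v$ is a vector $p=(m,t)$ such that $0\le p\le\sigma_v$ coordinatewise and $t\ne0$. We write $e_z$ for the vector with $t_z=1$ and all other coordinates zero. A vector $q$ is \emph{inside} $p$ if $0<q<p$ on the support of $p$ and $q=0$ elsewhere. Two linear forms that agree on all vectors inside $p$ have the same coefficients on the support of $p$.

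Write the supply of each node as a sum of finitely many portions, possibly just one. The corresponding \emph{subdivision} of $G$ has one node, called a \emph{piece}, for each of these portions. The piece with portion $(m,t)$ has weight $m$ and, for every $z\in V$, receives weight $t_z$ from every piece of $z$. The pieces of $z$ are out-twins of out-degree $d_z$, and redirecting the pieces of each node into one restores $G$. A subdivision is strongly connected. Indeed, an edge $(z,v)$ of $G$ can be followed from any piece of $z$ to some piece of $v$, and every piece receives an edge from all pieces of some node.

\begin{lemma}\label{l:rows}
(a) Centralities do not depend on the names of nodes.
(b) Take disjoint pairs of nodes such that the two nodes in each pair have equal centralities and equal out-degrees. If interchanging the two rows in every pair gives a strongly connected graph, then all centralities stay the same.
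\end{lemma}
\begin{proof}
(a) Let $v'$ be an unused name. Cut $v$ into two pieces named $v$ and $v'$. Redirecting $v'$ into $v$ gives $G$, and redirecting $v$ into $v'$ gives $G$ with $v$ renamed. By Node Redirect, the centralities in these two graphs agree. Every renaming is a composition of such steps.

(b) Let $A'$ be the new matrix and let $A''=(A+A')/2$. We can pass from $A$ to $A''$ by finitely many swaps. For a pair $u,w$, each swap moves weight in row $u$ from an entry above its value in $A''$ to an entry below it, until one of them reaches that value, and does the opposite in row $w$. All entries stay between their values in $A$ and $A''$, so no edge of $A$ disappears. In the same way, $A'$ is joined to $A''$ through strongly connected graphs. Now go from $A$ to $A''$ and on to $A'$. Edge Swap applies at each step, because out-degrees and, by induction, centralities do not change.
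\end{proof}

\begin{lemma}[Linearity]\label{l:linear}
For every graph and node $v$ there is a unique linear form
\[ \ell_v(m,t)=\gamma_v\,m+\sum_z\varphi_{zv}\,t_z \]
on the coordinates in the support of $\sigma_v$ such that, in every subdivision, a piece of $v$ with portion $p$ has centrality $\ell_v(p)$. Its coefficients are non-negative. If $v'$ is a piece of $v$ with portion $(m,t)$, then the form of $v'$ in the subdivision satisfies
\begin{equation}\label{e:inherit}
\gamma_{v'}=\gamma_v\ \text{ if }m>0,\qquad\sum_{z'\text{ a piece of }z}\varphi_{z'v'}=\varphi_{zv}\ \text{ if }t_z>0 .
\end{equation}
\end{lemma}
\begin{proof}
Call a portion $p$ \emph{proper} if $\sigma_v-p$ is also a portion. Let $g(p)$ be the centrality of the piece $p$ when $v$ is cut into $p$ and $\sigma_v-p$ and no other node is cut. By Node Redirect, this piece has centrality $g(p)$ in every subdivision that contains it. Cutting $v$ into three pieces shows that $g(p+p')=g(p)+g(p')$ whenever $p$, $p'$ and $p+p'$ are proper.

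Let $C$ be the cone of non-negative vectors $(m,t)$ with $t\neq0$ that vanish outside the support of $\sigma_v$. For $p\in C$, the number $n\,g(p/n)$ is the same for all large integers $n$. This extends $g$ to a non-negative additive function on $C$, and then to an additive function on the space $C-C$. An additive function on a finite-dimensional real space that is bounded below on a non-empty open set is linear \citep{Aczel}. Call it $\ell_v$. Its coefficients are non-negative because $\ell_v\ge0$ on $C$. If $v$ is not cut, then its centrality is $2g(\sigma_v/2)=\ell_v(\sigma_v)$, as required. The form is unique since it is determined inside $\sigma_v$.

For \eqref{e:inherit}, cut from $v'$ a further piece $(m',t')$ inside $(m,t)$. The result is a subdivision both of $G$ and of the given subdivision. The centrality of the new piece is therefore both $\ell_v(m',t')$ and $\gamma_{v'}m'+\sum_zt'_z\sum_{z'}\varphi_{z'v'}$, and we compare the coefficients.
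\end{proof}

The next lemma ties the coefficient of an edge to the centrality of its start.

\begin{lemma}\label{l:gain}
Let $z,z'$ be direct predecessors of $v$.
(a) If $F_z=0$, then $\varphi_{zv}=0$.
(b) If $d_z=d_{z'}$ and $F_z,F_{z'}>0$, then $\varphi_{zv}/F_z=\varphi_{z'v}/F_{z'}$.
\end{lemma}
\begin{proof}
We first show that in every graph
\begin{equation}\label{e:tie}
d_z=d_{z'}\text{ and }F_z=F_{z'}\quad\text{imply}\quad\varphi_{zv}=\varphi_{z'v}.
\end{equation}
Assume $z\ne z'$ and cut every node $u$ into equal halves $u_1,u_2$. For $i=1,2$, swap a small weight $\tau$ between the edges $(z_i,v_2)$ and $(z'_i,v_1)$. By Edge Swap, the centrality of $v_1$ does not change. The result is again a subdivision of $G$, in which $v_1$ has portion $\sigma_v/2+\tau e_z-\tau e_{z'}$. This gives \eqref{e:tie}.

Below, nodes are cut only into multiples of their supplies. A piece $\varepsilon\sigma_z$ has centrality $\varepsilon F_z$, and all pieces of $z$ and $z'$ are direct predecessors of every piece of $v$. By the coefficient of a piece we mean its coefficient in the form of any piece of $v$.

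(a) Cut $z$ into halves. By \eqref{e:inherit} and \eqref{e:tie}, each has coefficient $\varphi_{zv}/2$. Now halve the second piece. By \eqref{e:inherit}, the first piece keeps its coefficient. But we have a subdivision of $G$ with three pieces of $z$, all of centrality zero, so this coefficient is also $\varphi_{zv}/3$. Hence $\varphi_{zv}=0$.

(b) Assume $z\neq z'$ and take positive integers $k,n$ with $k/n<F_{z'}/F_z$. Cut $z$ into $n$ equal pieces, and cut $z'$ into $k$ pieces of centrality $F_z/n$ and a remainder. By \eqref{e:inherit} and \eqref{e:tie}, these $n+k$ pieces all have coefficient $\varphi_{zv}/n$. The remainder has a non-negative coefficient, so $k\varphi_{zv}/n\le\varphi_{z'v}$. Letting $k/n$ tend to $F_{z'}/F_z$ gives one inequality, and the other follows by symmetry.
\end{proof}

If $b_v>0$, we call $\gamma_v$ the \emph{rate} of $v$. If $(z,v)$ is an edge and $F_z>0$, we call $\rho_{zv}=\varphi_{zv}/F_z$ its \emph{gain}. Statements about rates and gains refer only to those that are defined. We can now write
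\begin{equation}\label{e:form}
\ell_v(m,t)=\gamma_v\,m+\sum_{z:\,F_z>0}\rho_{zv}F_z\,t_z,\qquad F_v=\ell_v(\sigma_v).
\end{equation}
The pieces of one node have equal out-degrees. Hence, by \eqref{e:inherit} and Lemma~\ref{l:gain}, \emph{rates and gains are inherited}: in a subdivision, a piece of $v$ has rate $\gamma_v$, and an edge from a piece of $z$ to a piece of $v$ has gain $\rho_{zv}$.

\subsection{Consequences of Edge Swap and Node Redirect}

We begin with out-regular graphs. Each of them can be obtained from a loop by two subdivisions, an interchange of rows, and redirects.

\begin{lemma}\label{l:regular}
For every $d>0$ there is $a(d)\in[0,1]$ such that $F=PR^{a(d)}$ on all $d$-out-regular graphs.
\end{lemma}
\begin{proof}
Let $L$ be the graph with one node and a loop of weight $d$. Its rate $\gamma$ and gain $\rho$ satisfy $\gamma+\rho d=1$. Put $a=a(d)=\rho d$, so that $\gamma=1-a$.

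Let $G=(A,b)$ be $d$-out-regular and let $f=PR^a(G)$. If $a>0$, then $f$ is positive and we put $q=fP$. If $a=0$, we let $q$ be uniform. In both cases $q$ is positive, sums to one and satisfies $aq=afP$.

Let $R$ be the subdivision of $L$ into the portions $(b_w,dq_w)$, $w\in V$. Thus $R$ has node set $V$ and node weights $b$, and each edge $(z,w)$ has weight $dq_w$. By Lemma~\ref{l:linear}, $F(R)=(1-a)b+aq=f$. Since rates and gains are inherited, the form of every node of $R$ is
\[ (m,t)\mapsto(1-a)\,m+\frac ad\sum_zf_zt_z . \]

Next, cut each node $w$ of $R$ into pieces $[u,w]$, $u\in V$. The piece $[u,w]$ has column $q_wA(\cdot,u)$. Its weight is $b_w$ if $u=w$ and zero otherwise. These portions sum to the supply of $w$, because all rows of $A$ sum to $d$. The centrality of $[u,w]$ is
\[ a\,q_uq_w\ \text{ if }u\ne w,\qquad(1-a)\,b_u+a\,q_u^2\ \text{ if }u=w. \]
In particular, $[u,w]$ and $[w,u]$ are equally central. Interchange their rows, for all pairs $u\ne w$. Before the interchange, the entry from $[z',z]$ to $[u,w]$ is $q_wA(z,u)$. After it, this is the entry from $[z,z']$ to $[u,w]$. So the new graph is the subdivision of $G$ in which each node $u$ is cut into the pieces $[u,w]$, $w\in V$. It is strongly connected, and by Lemma~\ref{l:rows} the centralities have not changed. Node Redirect now gives
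\[ F_u(G)=(1-a)\,b_u+a\,q_u\sum_wq_w=f_u.\qedhere \]
\end{proof}

In an arbitrary graph, we compare two nodes by letting them exchange portions of equal value. A portion turns out to carry its coefficients with it. We say that one form \emph{extends} another if it is defined on at least the same coordinates and has the same coefficients on them.

\begin{lemma}[Exchange]\label{l:exchange}
Let $u\ne h$ have equal out-degrees. Let $p\le\sigma_u/2$ and $p'\le\sigma_h/2$ be portions of $u$ and $h$ with $\ell_u(p)=\ell_h(p')$. Let $G'$ be obtained from $G$ by changing the supplies of $u$ and $h$ to $\sigma_u-p+p'$ and $\sigma_h-p'+p$. Then $G'$ has the same out-degrees and centralities as $G$. Each of its forms $\ell'_v$ extends $\ell_v$, and $\ell'_h$ agrees with $\ell_u$ on the support of $p$.
\end{lemma}
\begin{proof}
The graph $G'$ has the same row sums as $G$ and contains all its edges. Take any subdivision of $G$ in which pieces $p_1,\dots,p_k$ of $u$ sum to $p$, pieces $p'_1,\dots,p'_k$ of $h$ sum to $p'$, and $\ell_u(p_i)=\ell_h(p'_i)$ for all $i$. Interchange the rows of $p_i$ and $p'_i$ for all $i$. The result is a subdivision of $G'$ in which each $p_i$ is a piece of $h$, each $p'_i$ is a piece of $u$, and all other pieces belong to the same nodes as before. By Lemma~\ref{l:rows}, every piece keeps its centrality.

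First, let $k=1$. Summing over pieces gives $F(G')=F(G)$. For any node $v$, any $q$ inside $\sigma_v/2$ can be taken as one of the other pieces. Hence $\ell'_v(q)=\ell_v(q)$, and $\ell'_v$ extends $\ell_v$. We also get $\ell'_h(p)=\ell_u(p)$. If this number is zero, then both forms vanish on the support of $p$, as their coefficients are non-negative. Otherwise, every $q$ inside $p$ satisfies $\ell_u(q)=\theta\,\ell_u(p)$ for some $\theta\in(0,1)$. Taking $k=2$, with pieces $q,\,p-q$ and $\theta p',\,(1-\theta)p'$, gives $\ell'_h(q)=\ell_u(q)$.
\end{proof}

\begin{lemma}\label{l:degrees}
Within one graph, the rate of a node depends only on its out-degree, and the gain of an edge depends only on the out-degrees of its start and its end.
\end{lemma}
\begin{proof}
Fix $d$ and consider the nodes of out-degree $d$ and the edges that end in them. If all these nodes have centrality zero, then their forms vanish and we are done. Otherwise, let $h$ be one of them with $F_h>0$.

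If the graph has nodes of centrality zero, we may assume that one of them is a direct predecessor of $h$. To see this, suppose that a shortest path $z_0,z_1,\dots,z_k=h$ from the set of such nodes to $h$ has $k\ge2$. Cut from $z_1$ the portion $\frac12A(z_0,z_1)\,e_{z_0}$. By Lemma~\ref{l:gain}(a), the new piece has centrality zero, and it is closer to $h$. The rest of $z_1$ keeps its centrality, its weight and all its direct predecessors. Since rates and gains are inherited, it suffices to prove the claim for this subdivision. We repeat this until $k=1$.

Now take the nodes $u\ne h$ of out-degree $d$ one by one, and apply Lemma~\ref{l:exchange} to $u$ and $h$ in the current graph, with a small $\varepsilon>0$.
\begin{itemize}
\item If $F_u>0$, use $p=\varepsilon\sigma_u/F_u$ and $p'=\varepsilon\sigma_h/F_h$. Both have value $\varepsilon$.
\item If $F_u=0$, use $p=\sigma_u/2$ and $p'=\varepsilon e_z$, where $z$ is a direct predecessor of $h$ with $F_z=0$. Both have value zero.
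\end{itemize}
In each case $p$ has the same support as $\sigma_u$. Hence, the final form of $h$ extends the original forms of all nodes of out-degree $d$. So all these nodes have the same rate. Centralities and out-degrees have not changed, and the claim about gains follows from Lemma~\ref{l:gain}(b) applied to $h$ in the final graph.
\end{proof}

Lemma~\ref{l:regular} is Theorem~\ref{t:two}(a). Lemma~\ref{l:degrees} and equation~\eqref{e:form} give Theorem~\ref{t:two}(b).

\subsection{Parallel or distributed}

Let us see how rescaling acts on rates and gains.

\begin{lemma}\label{l:rescale}
Rescale a node $u$ by a neutral pair $(x,y)$. Then the rates of all other nodes are multiplied by a common positive factor, and the gains of edges not incident to $u$ do not change. The gain of each edge $(u,v)$ with $v\ne u$ is divided by $xy$.
\end{lemma}
\begin{proof}
Let $\nu$ and $\kappa$ be the factors that normalize the new weights and the new centralities. Thus $F'_u=\kappa yF_u$ and $F'_z=\kappa F_z$ for $z\ne u$. Cutting a node $v\ne u$ commutes with rescaling $u$, and affects neither $\nu$ nor $\kappa$. The rescaling turns a portion $(m,t)$ of $v$ into one with weight $\nu m$ and with $xt_u$ in place of $t_u$, and it multiplies the centrality of this piece by $\kappa$. Hence $\gamma'_v=\kappa\gamma_v/\nu$, $\varphi'_{uv}=\kappa\varphi_{uv}/x$, and $\varphi'_{zv}=\kappa\varphi_{zv}$ for $z\ne u$. Dividing the last two equalities by $F'_u$ and $F'_z$ gives the claims about gains.
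\end{proof}

If $y\ne1$, then rescaling a node changes the out-degrees of its direct predecessors, while the gains of their other edges stay the same. This lets us equalize out-degrees at will, which is the key to the next lemma.

\begin{lemma}[Dichotomy]\label{l:dichotomy}
If $F$ also satisfies Rescaling, then at least one of the following holds: $F(A,b)=b$ for every graph; every neutral pair has $y=1$; every neutral pair has $y=1/x$.
\end{lemma}
\begin{proof}
Assume that some neutral pair has $y\ne1$. Neutral pairs form a group under coordinatewise multiplication, so there are neutral pairs with arbitrarily large $y$. We claim that
\begin{equation}\label{e:uniform}
\text{within each graph, all rates are equal and all gains are equal.}
\end{equation}
Fix a graph $G$ and a number $d$ greater than all its out-degrees. For every node $z$, choose an edge $(z,v(z))$. Take a neutral pair $(x,y)$ with $y>1$ so large that
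\[ \tau_z=\frac{d-d_z}{y-1}<A(z,v(z))\qquad\text{for every }z\in V. \]
For every $z$, cut from $v(z)$ an \emph{auxiliary} piece with portion $\tau_ze_z$. What remains of each node is its \emph{main} piece. The portion of a main piece has the same support as the whole supply, so its centrality is positive whenever that of the node is. Hence all rates and gains of $G$ reappear among the main pieces.

Now rescale every auxiliary piece by $(x,y)$. The main piece of $z$ has exactly one edge to an auxiliary piece, of weight $\tau_z$. Its out-degree therefore becomes $d_z+(y-1)\tau_z=d$. By Lemma~\ref{l:degrees}, all main pieces now have equal rates, and all edges between them have equal gains. By Lemma~\ref{l:rescale}, the same was true before the rescaling. This proves \eqref{e:uniform}.

If all gains in all graphs are zero, then $F$ is proportional to $b$ by \eqref{e:form} and \eqref{e:uniform}, so $F=b$. Otherwise, take a graph with common gain $\rho>0$ and cut all its nodes into halves. We obtain out-twins $u,u'$ of positive centrality, both with an edge to some node $v\ne u$. Rescale $u$ by an arbitrary neutral pair $(x,y)$. By Lemma~\ref{l:rescale}, the gains of $(u,v)$ and $(u',v)$ become $\rho/(xy)$ and $\rho$. By \eqref{e:uniform}, $xy=1$.
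\end{proof}

\subsection{The two families}

\begin{lemma}\label{l:families}
(a) If $(x,1)$ is neutral for every $x>0$, then $F=PR^a$ for some $a\in[0,1]$.
(b) If $(x,1/x)$ is neutral for every $x>0$, then $F=K^\alpha$ for some $\alpha\in[0,\infty]$.
\end{lemma}
\begin{proof}
(a) Rescaling every node $v$ by $(1/d_v,1)$ turns $(A,b)$ into the $1$-out-regular graph $(P,b)$. By Lemma~\ref{l:regular}, $F=PR^{a(1)}$.

(b) Rescale every node $v$ by $(1/r_v,r_v)$. The new edge weights are $A(u,v)\,r_v/r_u$, so the new graph is $\lambda$-out-regular. Its node weights are proportional to $b_vr_v$, and its centralities to $F_vr_v$. Apply Lemma~\ref{l:regular} to it and divide the equation of node $v$ by $r_v$. For the original graph we get
\begin{equation}\label{e:lambda}
F=c\,b+\alpha(\lambda)\,FA\quad\text{for some }c\ge0,\qquad\text{where }\alpha(\lambda)=a(\lambda)/\lambda\le1/\lambda .
\end{equation}
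It remains to determine the function $\alpha(\cdot)$. If $\alpha(\lambda)=1/\lambda$ for all $\lambda$, then $F=K^\infty$. So assume that $\alpha:=\alpha(\lambda_0)<1/\lambda_0$ for some $\lambda_0$. With the convention $1/0=\infty$, we claim that
\begin{equation}\label{e:constant}
\alpha(\lambda_1)=\alpha\qquad\text{for every }\lambda_1\in(0,1/\alpha).
\end{equation}
Choose $d$ with $\max\{\lambda_0,\lambda_1\}<d<1/\alpha$, and $\varepsilon\in(0,d)$ with $(d^2\varepsilon)^{1/3}<\min\{\lambda_0,\lambda_1\}$. Consider the matrices
\[ A_s=\begin{pmatrix}sd&0&(1-s)d\\(1-s)d&0&sd\\0&\varepsilon&0\end{pmatrix},\qquad s\in[0,1], \]
which are strongly connected for $s\in(0,1)$. The spectral radius is $(d^2\varepsilon)^{1/3}$ at $s=0$ and at least $d$ at $s=1$. By continuity, it equals $\lambda_0$ and $\lambda_1$ at some $s_0,s_1\in(0,1)$.

Let $\mathbf1=(1,1,1)$. The vector $g=\mathbf1A_s=(d,\varepsilon,d)$ does not depend on $s$. Let $b$ be the normalization of the positive vector $\mathbf1-\alpha g$. Since $\alpha\lambda_0<1$, equation \eqref{e:lambda} for $(A_{s_0},b)$ has only one normalized solution, and this solution is $\mathbf1/3$. The first two nodes thus have equal centralities and out-degrees, and a swap between them turns $A_{s_0}$ into $A_{s_1}$. Hence $F(A_{s_1},b)=\mathbf1/3$. By \eqref{e:lambda}, the vector $\mathbf1-\alpha(\lambda_1)g$ is a multiple of $\mathbf1-\alpha g$. As $\mathbf1$ and $g$ are linearly independent, this proves \eqref{e:constant}.

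Finally, let $\lambda\ge1/\alpha$ and suppose that $\alpha(\lambda)<1/\lambda$. Then $\lambda_0<1/\alpha\le\lambda<1/\alpha(\lambda)$. Claim \eqref{e:constant}, with $\lambda$ in the role of $\lambda_0$, gives $\alpha(\lambda_0)=\alpha(\lambda)<\alpha$, a contradiction. Therefore $\alpha(\lambda)=\min\{\alpha,1/\lambda\}$ for all $\lambda$, and $F=K^\alpha$.
\end{proof}

\begin{lemma}\label{l:converse}
All measures $PR^a$ and $K^\alpha$ satisfy Edge Swap and Node Redirect. For every $x>0$, the pair $(x,1)$ is neutral for $PR^a$ and the pair $(x,1/x)$ is neutral for $K^\alpha$.
\end{lemma}
\begin{proof}
Equations \eqref{e:pr} and \eqref{e:katz} have unique normalized solutions. So it suffices to check that the vector prescribed by an axiom solves the equation of the new graph.

A redirect preserves out-degrees. It also preserves $\lambda$: the vector $r$ has equal entries at out-twins, so its restriction is a positive eigenvector of the new matrix. Adding the equations of the two out-twins gives the equation of the merged node. The other equations involve their centralities only through the sum.

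An edge swap changes neither $FA$ nor $FP$, which settles the case of $PR^a$. For $K^\alpha$, we must also check that $\min\{\alpha,1/\lambda\}$ stays the same. Let $\lambda'$ be the new spectral radius. If $\alpha\lambda<1$, then $c>0$, and \eqref{e:perron} for the new matrix gives $\alpha\lambda'<1$. Otherwise, $F$ is a positive left eigenvector of both matrices, with the same eigenvalue, so $\lambda'=\lambda$.

Rescaling by $(x,1)$ changes neither $P$ nor $b$. Rescaling $u$ by $(x,1/x)$ replaces $A$ with $D^{-1}AD$ and $b$ with a multiple of $bD$, where $D$ is diagonal with $1/x$ at $u$ and ones elsewhere. This preserves $\lambda$, and $FD$ solves the new equation \eqref{e:katz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $F$ satisfy the three axioms. By Lemma~\ref{l:dichotomy} and Rescaling, either $F=PR^0$ or one of the two assumptions of Lemma~\ref{l:families} holds. In each case $F$ belongs to one of the two families. The converse is Lemma~\ref{l:converse}.
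\end{proof}

\subsection{Independence of axioms}

\begin{proposition}
None of the three axioms follows from the other two.
\end{proposition}
\begin{proof}
By Theorem~\ref{t:main}, it is enough to give, for each pair of axioms, a measure outside both families that satisfies them.
\begin{itemize}
\item The measure $(b+bP)/2$ satisfies Node Redirect, and Rescaling with $y=1$. On a directed triangle with unit edges and $b=(1,0,0)$, it equals $(1/2,1/2,0)$. The members of both families are proportional there to $(1,a,a^2)$ for some $a\in[0,1]$.
\item The measure $F_v=1/|V|$ satisfies Edge Swap, and Rescaling with $y=1$. It violates Node Redirect on any three-node graph with out-twins.
\item Fix $\theta\in(0,1)$ and let $F$ be the normalized positive left eigenvector of the matrix with entries $A(u,v)/d_u^{\theta}$. It satisfies Edge Swap and Node Redirect, by the argument of Lemma~\ref{l:converse}. It ignores node weights, and the only members of the two families that do so are $PR^1$ and $K^\infty$. On the two-node cycle with $A(1,2)=1$ and $A(2,1)=4$, it gives $F_1/F_2=2^{1-\theta}$, while these two measures give $1$ and $2$.\qedhere
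\end{itemize}
\end{proof}

\section{Comparison of the four centralities}\label{s:comparison}

Once the list of solutions is known, simple requirements select among them.

\begin{corollary}
Let $F$ be a centrality measure on strongly connected graphs that satisfies Edge Swap and Node Redirect.
\begin{enumerate}
\item[(a)] $F$ satisfies Edge Multiplication if and only if it is PageRank or Seeley index.
\item[(b)] $F$ satisfies Edge Compensation if and only if it is $K^\alpha$ for some $\alpha\in[0,\infty]$.
\item[(c)] $F$ satisfies Rescaling and ignores node weights if and only if it is Seeley index or eigenvector centrality.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) are Lemmas~\ref{l:families} and~\ref{l:converse}. For (c), use Theorem~\ref{t:main}. If $a<1$, then $b$ can be recovered from $A$ and $PR^a$ by \eqref{e:pr}. If $\alpha<\infty$, then it can be recovered from $A$ and $K^\alpha$ by \eqref{e:katz} whenever $\alpha\lambda<1$.
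\end{proof}

Part (a) characterizes PageRank in its original form, as the stationary distribution of a random surfer. Part (c) says that on graphs without node weights the three axioms have exactly two solutions. Our last result separates PageRank from the other three measures without taking a side between the parallel and the distributed principle.

\begin{corollary}\label{c:extension}
A measure from Theorem~\ref{t:main} can be extended to a measure that satisfies the three axioms on all graphs with positive out-degrees if and only if it is $PR^a$ with $a<1$. Here Edge Swap is read without its connectivity condition.
\end{corollary}
\begin{proof}
For $a<1$, equation \eqref{e:pr} has a unique solution on every such graph, and the proof of Lemma~\ref{l:converse} applies.

Every other solution coincides with Seeley index on the strongly connected $d$-out-regular graphs for some $d$. For $K^\alpha$ with $\alpha>0$, any $d>1/\alpha$ will do. Take nodes $1,2,3$ with weights $(1/2,1/4,1/4)$ and all nine edges of weight $d/3$. All centralities equal $1/3$. Swap the edge $(1,2)$ with $(2,1)$, and $(1,3)$ with $(3,1)$. Then swap weight $d/6$ between the loops at $2$ and $3$. Now node $1$ has only a loop, and $2$ and $3$ are out-twins. Redirecting $3$ into $2$ leaves two disjoint loops of weight $d$, with node weights $(1/2,1/2)$ and centralities $(1/3,2/3)$. Reversing the roles of $1$ and $2$ leads to the same graph with centralities $(2/3,1/3)$, a contradiction.
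\end{proof}

\section{Conclusions}\label{s:conclusions}

For normalized measures on strongly connected weighted graphs, we have found all solutions of Edge Swap, Node Redirect and Rescaling. They form two families, one leading from PageRank to Seeley index and the other from Katz centrality to eigenvector centrality. Whoever accepts these axioms has only to choose a family and one number, and every other measure must violate at least one of them.

Our proof cuts and rescales edges in irrational proportions, so we make no claim about multigraphs. It would be interesting to know what remains of Theorem~\ref{t:main} for integer or rational edge weights. Another open question is whether new solutions appear when the factor $y$ in Rescaling may depend on the graph.

\end{document}
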